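\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{On the approximability of open shop scheduling with time lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing total completion time in a two-machine open shop with unit-time operations and job-dependent time lags is known to be NP-hard in the strong sense. That result leaves open how close to the optimum one can get in polynomial time. This note gives nearly matching bounds on the additive error for $n$ jobs. For every fixed $\varepsilon>0$ it is NP-hard to guarantee error $n/2^{\varepsilon\sqrt{\log n}}$, and hence error $n^{1-\varepsilon}$, even if all time lags are smaller than $n$. Under the Exponential Time Hypothesis no polynomial-time algorithm guarantees error $n/(\log n)^{\varepsilon}$. On the other hand, error $O(n\log n)$ is achieved in polynomial time.
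\end{abstract}

\section{Introduction}

A time lag is a period that must pass between two operations of a job, for example while the job is carried to its next machine; see Zhang \cite{Z10} for models and applications. We consider an open shop with machines $M_1$, $M_2$ and jobs $J_1,\dots,J_n$. Job $J_i$ has one operation on each machine, with processing times $p_{i1}$ and $p_{i2}$, and an integer time lag $l_i\geq 0$. The order of the two operations is free. A schedule is feasible if the operations on each machine do not overlap and, for each $i$, at least $l_i$ time units separate the end of the \emph{earlier} operation of $J_i$ from the start of its \emph{later} operation. The later operation ends at the completion time $C_i$. Most of the known results concern makespan. Yu \cite{Y96} and Yu et al.\ \cite{YHL04} establish strong NP-hardness for unit-time operations, that is for $O2|p_{ij}=1,l_i|C_{\max}$ in the notation of Graham et al.\ \cite{GLLRK79}. Rebaine and Strusevich \cite{RS99} solve in linear time the case where no time lag exceeds any processing time. Strusevich \cite{S99} obtains the approximation ratio $\frac32$ for arbitrary processing times, and Munier-Kordon and Rebaine \cite{MR} obtain the asymptotic ratio $\frac54$ for unit-time operations.

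For total completion time, Brucker et al.\ \cite{BKCS04} show that the unit-time problem is strongly NP-hard if the jobs have weights or release dates. Kubiak \cite{K21} removes both features. He proves that $O2|p_{ij}=1,l_i|\sum C_i$ is strongly NP-hard, by showing that it is hard to decide whether the optimum $\OPT$ meets the threshold
\[
F=\frac n2\Big(\frac{3n}{2}+1\Big).
\]
To our knowledge this is the strongest hardness result for the problem so far. In this paper we strengthen it to an almost optimal inapproximability bound. An algorithm has \emph{error} $f(n)$ if it returns a feasible schedule with $\sum C_i\leq \OPT+f(n)$. Logarithms are binary unless a base is shown. We prove the following for $O2|p_{ij}=1,l_i|\sum C_i$ and every fixed $\varepsilon>0$.
\begin{itemize}[itemsep=1pt]
\item It is NP-hard to distinguish $\OPT=F$ from $\OPT>F+n/2^{\varepsilon\sqrt{\log n}}$. This holds even if all time lags are smaller than $n$ and all but at most $n^{\varepsilon}$ jobs have the same time lag (Theorem \ref{T:hard}).
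\item No polynomial-time algorithm has error $n/(\log n)^{\varepsilon}$, unless the Exponential Time Hypothesis (ETH) of \cite{IPZ01} fails (Theorem \ref{T:hard}).
\item There is a polynomial-time algorithm with error $O(n\log n)$, even for jobs with release dates (Theorem \ref{T:alg}).
\end{itemize}
In terms of approximation ratios, $1+O(\frac{\log n}{n})$ is achievable in polynomial time, whereas $1+n^{-1-\varepsilon}$ is not unless $\mathrm{P}=\mathrm{NP}$. Under ETH the best error is determined up to a factor $(\log n)^{1+o(1)}$. We leave open whether error $O(n)$ is achievable.

The proofs build on several earlier ideas. The threshold $F$, and the fact that it forces all earlier operations into the first half of the schedule, come from Kubiak \cite{K21}. Representing the sets of a partition by chains of jobs goes back to Yu et al.\ \cite{Y96,YHL04}. We give a direct reduction of this kind which does not rely on their theorem and which also controls schedules that exceed $F$. The gap comes from a theorem of Petrank \cite{P94}, which Chen and Hall \cite{CH26} also use for numerical matching. We keep the numbers small with the sum-of-squares device of Behrend \cite{B46}. Bringmann et al.\ \cite{BDW26} apply this device to bin packing, and the recent paper \cite{MEC26} combines it with Petrank's theorem to obtain a numerical gap with a small range. We apply it along the paths of a Bene\v{s} network \cite{B65}, much as routing is used to give structure to probabilistically checkable proofs \cite{PS94}. The algorithm rounds a linear program by repeated grouping, in the manner of Karmarkar and Karp \cite{KK82} and of work on the discrepancy of permutations \cite{Bo90,EPR13}. Sections \ref{S:red} and \ref{S:hard} contain the hardness proof, and Section \ref{S:alg} contains the algorithm.

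\section{Reduction from a partition problem}\label{S:red}

Rounding all start times down keeps a schedule feasible, so we consider only integer start times. We call the interval $[t-1,t]$ \emph{slot} $t$, for $t=1,2,\dots$. The earlier operation of $J_i$ occupies a slot $x_i$, and its later operation occupies slot $C_i\geq x_i+l_i+1$. We write $y^+=\max\{y,0\}$.

A \emph{partition instance} consists of a positive even integer $m$, a positive integer $B$, and $n_0$ items with positive integer sizes $a_1,\dots,a_{n_0}\leq B$ that add up to $mB$. Divide the items among $m$ bins, which may be empty, and call the total size of the items in a bin its \emph{load}. Let $D$ be the minimum, over all such divisions, of
\[
\sum_{b=1}^m \big|(\text{load of bin } b)-B\big|.
\]

Given a partition instance and any integer $K\geq m$, put
\[
\mu=\frac m2,\qquad h=KB,\qquad n=2h.
\]
We have $n_0\leq mB\leq h$. Set $a_i=0$ for $n_0<i\leq n$. The corresponding open shop instance has $n$ jobs with time lags
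\[
l_i=h-\mu-1+Ka_i,\qquad i=1,\dots,n.
\]
Thus $0\leq l_i<n$. The jobs with $i>n_0$ are called \emph{fillers}, and they all have the same time lag. Since $KmB=n\mu$, we have
\begin{equation}\label{E:sum}
\sum_{i=1}^n(l_i+1)=nh\qquad\text{and}\qquad F=h(h+1)+nh.
\end{equation}

Suppose first that $D=0$, and fix a division in which every load is $B$. Split the bins into two halves of $\mu$ bins, and add fillers to each half so that it has $h$ jobs. Consider one half, and number its bins $1,\dots,\mu$. If bin $b$ holds the items $i_1,\dots,i_k$, define
\[
P_{b,j}=b+K(a_{i_1}+\dots+a_{i_j}),\qquad j=0,\dots,k.
\]
All these points are distinct, because the sizes are positive and different bins use different residues modulo $K$. The first points of the bins are $1,\dots,\mu$, and their last points are $h+1,\dots,h+\mu$. All other points lie in $\{\mu+1,\dots,h\}$. Put $x_{i_j}=P_{b,j-1}$ for $j=1,\dots,k$, and give the unused values in $\{1,\dots,h\}$ to the fillers of the half, one each. The number $x_i+Ka_i$ is the next point of the bin if $i$ is an item, and it is $x_i$ if $J_i$ is a filler. Hence $x_i+Ka_i$ takes each value in $\{\mu+1,\dots,h+\mu\}$ exactly once. It follows that
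\[
C_i=x_i+l_i+1=(x_i+Ka_i)+h-\mu
\]
takes each value in $\{h+1,\dots,2h\}$ exactly once. We start the jobs of one half on $M_1$ and the jobs of the other half on $M_2$. This schedule is feasible, and by (\ref{E:sum}) its total completion time is $F$.

Now let $D$ be arbitrary, and let $\mathcal S$ be any feasible schedule, with total completion time $F+E$. We first compare $\mathcal S$ with an ideal assignment of slots. Sort the jobs by $x_i$, and put $\hat x_i=\lceil k/2\rceil$ if $J_i$ is the $k$-th job. Sort them again by $C_i$, and put $\hat C_i=h+\lceil k/2\rceil$ if $J_i$ is the $k$-th job in this second order. A slot holds at most two operations, so $x_i\geq\hat x_i$. Let $w_i=C_i-x_i-l_i-1\geq0$. As $\sum_i\hat x_i=h(h+1)$, we get from (\ref{E:sum}) that
\begin{equation}\label{E:excess}
E=\sum_{i=1}^n(x_i-\hat x_i)+\sum_{i=1}^n w_i .
\end{equation}

For an integer $t\geq1$, let $X(t)$, $Y(t)$, $\hat X(t)$ and $\hat Y(t)$ count the jobs with $x_i\leq t$, $C_i\leq t$, $\hat x_i\leq t$ and $\hat C_i\leq t$ respectively. Then $X(t)\leq \hat X(t)$ and
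\[
X(t)+Y(t)\leq\min\{2t,2n\}=\hat X(t)+\hat Y(t).
\]
The jobs counted by $Y(t)$ form an initial segment of the second order, and so do those counted by $\hat Y(t)$. Therefore the number of jobs with $C_i\leq t<\hat C_i$ equals $(Y(t)-\hat Y(t))^+$, which is at most $\hat X(t)-X(t)$. Summation over $t$ gives
\begin{equation}\label{E:early}
\sum_{i=1}^n(\hat C_i-C_i)^+\leq\sum_{i=1}^n(x_i-\hat x_i)\leq E .
\end{equation}
Define
\[
\eta_i=\hat C_i-\hat x_i-l_i-1=(\hat C_i-C_i)+(x_i-\hat x_i)+w_i .
\]
We have $\sum_i\eta_i=0$ by (\ref{E:sum}), and $\sum_i\eta_i^+\leq 2E$ by (\ref{E:excess}) and (\ref{E:early}). Thus
\begin{equation}\label{E:eta}
\sum_{i=1}^n|\eta_i|\leq 4E .
\end{equation}

Finally, we recover the bins. Form a directed multigraph on the vertices $1,\dots,h+\mu$, with one arc from $\hat x_i$ to $\hat C_i-h+\mu$ for each job $J_i$. Loops are allowed. The \emph{length} of this arc, that is its head minus its tail, equals $Ka_i+\eta_i$. Out-degree minus in-degree is $2$ at the vertices $1,\dots,\mu$, it is $-2$ at $h+1,\dots,h+\mu$, and it is $0$ elsewhere. Hence the arcs can be partitioned into $m$ directed paths from $\{1,\dots,\mu\}$ to $\{h+1,\dots,h+\mu\}$ and some directed cycles. Let $A_b$ be the set of jobs on the $b$-th path, and add the jobs of all cycles to $A_1$. A cycle has length $0$, and the length of each path differs from $h=KB$ by less than $\mu$. Consequently
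\[
\Big|K\Big(\sum_{i\in A_b}a_i-B\Big)+\sum_{i\in A_b}\eta_i\Big|<\mu\leq\frac K2 ,\qquad b=1,\dots,m.
\]
Since $\sum_{i\in A_b}a_i-B$ is an integer, this implies
\[
\sum_{i\in A_b}|\eta_i|\geq\frac K2\,\Big|\sum_{i\in A_b}a_i-B\Big| .
\]
Without the fillers, the sets $A_1,\dots,A_m$ divide the items among $m$ bins. Summing over $b$ and using (\ref{E:eta}) we obtain $4E\geq KD/2$. As $K=n/(2B)$, we have proved the following lemma.

\begin{lemma}\label{L:shop}
For every partition instance and every integer $K\geq m$, the corresponding open shop instance with $n=2KB$ jobs satisfies
\[
\OPT\geq F+\frac{D}{16B}\,n ,
\]
and $\OPT=F$ if $D=0$.
\end{lemma}

\section{Inapproximability proof}\label{S:hard}

In view of Lemma \ref{L:shop} we need hard partition instances in which $D$ is either zero or almost as large as $B$. Let $U$ be a set of $N$ \emph{elements}, where $N$ is divisible by three. Let $T$ be a family of three-element subsets of $U$, called \emph{triples}, with each element in at most three triples. Petrank's theorem on bounded 3-dimensional matching \cite{P94} gives a constant $\gamma>0$ for which it is NP-hard to distinguish the following two cases.
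\begin{description}[itemsep=1pt]
\item[(Yes)] Some family of pairwise disjoint triples covers $U$.
\item[(No)] Every family of pairwise disjoint triples leaves at least $\gamma N$ elements uncovered.
\end{description}
An element that lies in no triple reveals the case (No) at once, so we assume that there is no such element. Then $N/3\leq|T|\leq N$. By taking two disjoint copies of the instance we also assume that $N$ is even, so $N\geq6$. Put
\[
d=\big\lceil\sqrt{\log N}\,\big\rceil,\qquad q=2^d,\qquad Z=\{0,\dots,q-1\}^d,\qquad L=2d-1 .
\]
Then $N\leq|Z|=2^{d^2}\leq 4^dN$. Give the triples distinct \emph{names} in $Z$, and separately give the elements distinct names in $Z$.

We use the following property of the Bene\v{s} network \cite{B65}. Every permutation $\rho$ of $Z$ can be carried out by applying $L$ permutations in turn, the $k$-th of which changes only the coordinate $j_k=\min\{k,2d-k\}$. We recall the proof, which is by induction on $d$ for a fixed $q$. The case $d=1$ is trivial. For $d>1$, let $\bar z$ denote $z$ without its first coordinate. Form a bipartite multigraph with an edge from $\bar z$ on the left to $\overline{\rho(z)}$ on the right for each $z\in Z$. It is $q$-regular, so by K\H{o}nig's theorem it has a proper edge coloring $\chi:Z\to\{0,\dots,q-1\}$. Each of the three steps
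\[
z\ \mapsto\ (\chi(z),\bar z)\ \mapsto\ \big(\chi(z),\overline{\rho(z)}\big)\ \mapsto\ \rho(z)
\]
is then a permutation of $Z$. The outer steps change only the first coordinate. The middle step preserves that coordinate, and we apply the induction hypothesis for each of its $q$ values. The construction takes time polynomial in $|Z|$.

We next construct a graph $G$. The bipartite incidence graph of triples and elements has maximum degree three, so we can color its edges properly with the colors $1,2,3$. The edges of color $c$ define a partial injection from names of triples to names of elements. Extend it to a permutation of $Z$, and decompose this permutation as above into the steps $\rho_{c,1},\dots,\rho_{c,L}$. To obtain $G$, replace each incidence edge, say of color $c$ between a triple $\tau$ and an element $u$, by a path from $\tau$ to $u$ with edges $e_0,\dots,e_L$ and $L$ new \emph{inner} vertices. The edge $e_k$ has \emph{type} $(c,k)$ and a \emph{label} in $Z$. The label of $e_0$ is the name of $\tau$, and the label of $e_k$ is the image under $\rho_{c,k}$ of the label of $e_{k-1}$. By construction:
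\begin{enumerate}[label=(G\arabic*),leftmargin=3em,itemsep=1pt]
\item an edge is determined by its type and label, and the edges at any vertex have distinct types;
\item the label of every edge at a triple or at an element is the name of that vertex;
\item the labels of consecutive edges $e_{k-1}$ and $e_k$ of a path agree outside the coordinate $j_k$.
\end{enumerate}

The items are first described as vectors. An edge $e$ of type $(c,k)$ with label $z$ gives two vectors $\mathbf f(e,0)$ and $\mathbf f(e,1)$. The vector $\mathbf f(e,\beta)$ consists of
\begin{itemize}[itemsep=1pt]
\item a \emph{count}, equal to $1$;
\item $6d$ \emph{type coordinates}, one for each type, equal to $1$ for $(c,k)$ and to $0$ otherwise;
\item $d$ \emph{label coordinates} holding $z$, and a \emph{norm coordinate} equal to $\|z\|^2=\sum_j z_j^2$;
\item two \emph{check coordinates}, numbered $0$ and $1$: if $k<L$, then the one numbered $k\bmod 2$ equals $z_{j_{k+1}}$ and the other equals $0$, and if $k=L$, then both equal $0$;
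\item a \emph{mark}, equal to $\beta$.
\end{itemize}
There are also $|T|$ vectors called \emph{tokens}. Exactly $N/3$ tokens have mark $3$, and the others have mark $0$. Every token has count $1$, and its remaining coordinates are $0$. Edge vectors and tokens are called \emph{basic} vectors. The \emph{target} $\mathbf g(v)$ of a vertex $v$ of $G$ is obtained from the sum of $\mathbf f(e,0)$ over the edges $e$ at $v$ as follows. If $v$ is a triple, then increase the count by $1$ and set the mark to $3$. Otherwise set the mark to $1$.

The sum of all targets equals the sum of all basic vectors. For the mark both sums are $3(L+1)|T|+N$. For the other coordinates the equality holds because every edge has two ends and two vectors, and there are as many tokens as triples.

We encode a vector $\mathbf f$ by an integer $\enc{\mathbf f}$ in a mixed radix system whose most significant digit is the count. The radix is $5$ for each type coordinate, $4(q-1)+1$ for each label or check coordinate, $4d(q-1)^2+1$ for the norm, and $13$ for the mark. The encoding is linear. No carry occurs in a target or in a sum of at most four basic vectors. The place value of the count is
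\[
R=13\cdot5^{6d}\,(4q-3)^{d+2}\,\big(4d(q-1)^2+1\big)\leq 2^{d^2+O(d)}\leq N\,2^{O(d)} .
\]
A basic vector has value in $[R,2R)$. A target has count at most four, so its value is less than $5R$.

The partition instance has $B=11R$, and $m$ is the number of vertices of $G$. Note that $m=N+(6d-2)|T|$ is even. Each basic vector $\mathbf f$ gives a \emph{basic item} of size $\enc{\mathbf f}$. Each vertex $v$ gives an item of size $B-\enc{\mathbf g(v)}>6R$, called the \emph{anchor} of $v$. The sizes add up to $mB$, and the number of items is $n_0=(12d+1)|T|+m\leq 19dN\leq N^4$.

We claim that the following holds for every vertex $v$.
\begin{itemize}
\item[$(*)$] A set of basic items with total size $\enc{\mathbf g(v)}$ consists of exactly one item of each edge at $v$, together with one token if $v$ is a triple. Its marks add up to $3$ if $v$ is a triple, and to $1$ otherwise.
\end{itemize}
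Indeed, such a set has at most four items. Hence there are no carries, and its vectors add up to $\mathbf g(v)$. This gives the statement about the marks. The type coordinates show that the set has exactly one item of each type that occurs at $v$, and no other edge item. The count then gives the number of tokens. By (G1) it remains to show that the edge items have the right labels.

Let $v$ be a triple or an element, with name $z$ and degree $s$, and let $y^1,\dots,y^s$ be the labels in the set. By (G2) we have $\sum_i y^i=sz$ and $\sum_i\|y^i\|^2=s\|z\|^2$. Therefore $\sum_i\|y^i-z\|^2=0$, and all the labels equal $z$.

Let $v$ be an inner vertex between the edges $e_{k-1}$ and $e_k$, with labels $z$ and $z'$. Let $y$ and $y'$ be the labels of the items of the corresponding types in the set, and put $j=j_k$. We have
\[
y+y'=z+z'\qquad\text{and}\qquad\|y\|^2+\|y'\|^2=\|z\|^2+\|z'\|^2 .
\]
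The check coordinate numbered $(k-1)\bmod2$ gives $y_j=z_j$, and thus $y'_j=z'_j$. By the parallelogram law and (G3),
\[
\|y-y'\|^2=\|z-z'\|^2=(z_j-z'_j)^2=(y_j-y'_j)^2 .
\]
So $y$ and $y'$ agree outside the coordinate $j$, as do $z$ and $z'$. Now $y+y'=z+z'$ implies $y=z$ and $y'=z'$. This proves $(*)$.

In the case (Yes), fix $N/3$ triples that cover $U$. Give each vertex its own bin, containing its anchor. Put a token of mark $3$ in the bin of each triple of the cover, and a token of mark $0$ in the bin of every other triple. The two items of an edge go to the bins of its two ends. On the paths that start at a triple of the cover, the item of mark $1$ goes to the end farther from the triple. On all other paths it goes to the end nearer to the triple. The basic vectors in the bin of each vertex $v$ then add up to $\mathbf g(v)$. Every load equals $B$, so $D=0$.

In the case (No), take a division of the items that attains $D$. Call a vertex \emph{good} if its anchor lies in a bin of load exactly $B$, and \emph{bad} otherwise. The load of a bin with $s\geq2$ anchors exceeds $B$ by more than $(6s-11)R\geq s$. The load of a bin whose only anchor belongs to a bad vertex differs from $B$ by at least $1$. Hence there are at most $D$ bad vertices. Moreover, the bin of a good vertex $v$ contains no other anchor, so $(*)$ applies to its basic items.

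Call a triple \emph{clean} if all vertices on its three paths, ends included, are good. Consider a path $e_0,\dots,e_L$ from a clean triple $\tau$ to an element $u$. By $(*)$, the two items of each edge of the path lie in the bins of its two ends, one in each. Suppose that $\tau$ receives the item of $e_0$ with mark $\beta$. The next vertex receives mark $1-\beta$ from $e_0$, and therefore mark $\beta$ from $e_1$. Continuing along the path, we see that $u$ receives mark $1-\beta$ from $e_L$. Call a clean triple \emph{chosen} if its token has mark $3$. By $(*)$, a chosen triple has $\beta=0$ on all three paths, and any other clean triple has $\beta=1$ on all three paths. A good element receives mark $1$ exactly once. It follows that the chosen triples are pairwise disjoint, and that they cover every element all of whose triples are clean.

A vertex lies on the paths of at most three triples. Thus at most $3D$ triples are not clean, and the chosen triples leave at most $9D$ elements uncovered. We conclude that $D\geq\gamma N/9$. Since $B\leq N2^{O(d)}$, Lemma \ref{L:shop} gives an absolute constant $\kappa>0$ such that, for every integer $K\geq m$, the open shop instance with $n=2KB$ jobs satisfies
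\begin{equation}\label{E:gap}
\OPT=F\ \text{ in the case (Yes)},\qquad
\OPT>F+n\,2^{-\kappa\sqrt{\log N}}\ \text{ in the case (No)}.
\end{equation}
The instance is constructed in time polynomial in $N$ and $K$.

It remains to choose $K$. For a fixed $\varepsilon>0$, take an integer $\alpha\geq\max\{(\kappa/\varepsilon)^2,4/\varepsilon\}$ and put $K=mN^{\alpha}$. The reduction is then polynomial, and $n\geq N^{\alpha}$. Hence $\kappa\sqrt{\log N}\leq\varepsilon\sqrt{\log n}$ and $n_0\leq N^4\leq n^{\varepsilon}$. The gap in (\ref{E:gap}) is therefore at least $n/2^{\varepsilon\sqrt{\log n}}\geq n^{1-\varepsilon}$. Since $F\leq n^2$, it is also at least $n^{-1-\varepsilon}F$.

ETH implies that 3-SAT with $\nu$ variables cannot be decided in time $2^{o(\nu)}$, and this permits a larger $K$. By Petrank's theorem, a formula with $\nu\geq2$ variables and no repeated clauses reduces in polynomial time to an instance $(U,T)$ with $N\leq\nu^{\theta}$, for a constant $\theta$. Put $K=m2^{\lceil\sqrt\nu\,\rceil}$. Then $2^{\sqrt\nu}\leq n\leq2^{O(\sqrt\nu)}$, and so $\log N\leq2\theta\log\log n$. The gap in (\ref{E:gap}) is at least $n/2^{c_0\sqrt{\log\log n}}$, where $c_0=\kappa\sqrt{2\theta}$. An algorithm with this error and with running time polynomial in $n$ would decide the formula in time $2^{O(\sqrt\nu)}$. We have thus proved our main theorem.

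\begin{theorem}\label{T:hard}
The following hold for $O2|p_{ij}=1,l_i|\sum C_i$, even if all time lags are smaller than $n$.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item For every fixed $\varepsilon>0$ it is NP-hard to distinguish
\[
\OPT=\frac n2\Big(\frac{3n}2+1\Big)\qquad\text{from}\qquad
\OPT>\frac n2\Big(\frac{3n}2+1\Big)+\frac{n}{2^{\varepsilon\sqrt{\log n}}},
\]
even if all but at most $n^{\varepsilon}$ jobs have the same time lag. In particular, unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm has error $n^{1-\varepsilon}$ or approximation ratio $1+n^{-1-\varepsilon}$.
\item There is a constant $c_0$ such that, under ETH, no polynomial-time algorithm has error $n/2^{c_0\sqrt{\log\log n}}$ for all sufficiently large $n$. In particular, under ETH, none has error $n/(\log n)^{\varepsilon}$ for a fixed $\varepsilon>0$.
\end{enumerate}
\end{theorem}

\section{Approximability proof}\label{S:alg}

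We now consider an arbitrary instance. We allow integer release dates $r_i\geq0$, and all numbers may be written in binary. It suffices to assign slots $x_i>r_i$ and $C_i\geq x_i+l_i+1$ to the jobs so that each slot holds at most two operations. Indeed, the bipartite graph that joins each job to its two slots is then a disjoint union of paths and even cycles. Assigning its edges alternately to $M_1$ and $M_2$ gives a feasible schedule. A slot with two operations is called \emph{full}.

If one operation is removed from a schedule, then fewer than $n$ slots are full. Hence an earlier operation with $x_i>r_i+n$ can be moved to one of the slots $r_i+1,\dots,r_i+n$. After these moves, a later operation with $C_i>x_i+l_i+n$ can be moved to one of the slots $x_i+l_i+1,\dots,x_i+l_i+n$. So in some optimal schedule each pair $(x_i,C_i)$ belongs to
\[
\Omega_i=\{(x,y)\in\mathbb Z^2:\ r_i<x\leq r_i+n,\ \ x+l_i<y\leq x+l_i+n\}.
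\]
Introduce a variable $\xi_{ixy}\geq0$ for each job $J_i$ and each $(x,y)\in\Omega_i$. We minimize $\sum_{i,x,y} y\,\xi_{ixy}$ subject to
\begin{align}
\sum_{x,y}\xi_{ixy}&=1&&\text{for each job }J_i,\label{E:job}\\
\sum_{i,y}\xi_{ity}+\sum_{i,x}\xi_{ixt}&\leq2&&\text{for each slot }t.\label{E:slot}
\end{align}
This linear program has $n^3$ variables, and only $O(n^2)$ slots occur in it. We find an optimal solution in polynomial time. Its value is at most $\OPT$.

We round the solution in phases, keeping track of the sums
\[
X(t)=\sum_{i,x,y:\ x\leq t}\xi_{ixy}\qquad\text{and}\qquad Y(t)=\sum_{i,x,y:\ y\leq t}\xi_{ixy}.
\]
Suppose that $k>0$ variables are fractional at the start of a phase. Fix all the other variables. List the fractional variables in non-decreasing order of $x$, and cut the list into consecutive groups of eight, leaving at most seven variables at the end. Do the same for the order of $y$. Consider the polytope in $[0,1]^k$ given by the equations (\ref{E:job}) and by the requirement that each group keeps its current sum. The constraints (\ref{E:slot}) are not imposed. Replace the current solution, which belongs to this polytope, by a vertex that minimizes the objective.

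A job with a fractional variable has at least two of them. Hence the polytope is defined by at most $k/2+2\lfloor k/8\rfloor\leq3k/4$ equations, and the vertex has at most $3k/4$ fractional coordinates. The objective does not increase. An initial segment of either list consists of whole groups and at most seven further variables, so each $X(t)$ and each $Y(t)$ changes by at most $7$ in the phase. After $\lceil3\log_{4/3}n\rceil$ phases at most one variable is fractional, and then by (\ref{E:job}) none is. Each $X(t)$ and each $Y(t)$ has changed in total by at most
\[
\delta=7\lceil3\log_{4/3}n\rceil .
\]

The integer solution selects \emph{tentative} slots $(x'_i,y'_i)\in\Omega_i$ for each job, with $\sum_iy'_i\leq\OPT$. The initial solution satisfied (\ref{E:slot}). Therefore, for all integers $s<t$,
\begin{align}
|\{i: s<x'_i\leq t\}|&\leq2(t-s)+2\delta,\label{E:one}\\
|\{i: s<x'_i\leq t\}|+|\{i: s<y'_i\leq t\}|&\leq2(t-s)+4\delta.\label{E:two}
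\end{align}

We schedule all earlier operations first, in non-decreasing order of $x'_i$. The earlier operation of $J_i$ goes to the first slot $x_i\geq x'_i$ that is not full. Just before it is placed, let $s<x_i$ be the last slot that is not full, or let $s=0$ if there is none. This operation, and each of the $2(x_i-1-s)$ operations in the slots $s+1,\dots,x_i-1$, has its tentative slot in $(s,x'_i]$. By (\ref{E:one}) we get $2(x_i-1-s)+1\leq2(x'_i-s)+2\delta$. As all the numbers are integers,
\begin{equation}\label{E:delay}
x'_i\leq x_i\leq x'_i+\delta .
\end{equation}
We then schedule the later operations, in any order. The later operation of $J_i$ goes to the first slot $C_i\geq y'_i+\delta$ that is not full. By (\ref{E:delay}) we have $x_i>r_i$ and $C_i-x_i\geq y'_i-x'_i\geq l_i+1$, so we obtain a feasible schedule. Each placement inspects at most $n$ slots.

Finally, we bound the total delay of the later operations. Let $Q(t)$ be the number of jobs with $y'_i+\delta\leq t<C_i$. If $Q(t)>0$, then slot $t$ is full. In that case let $s<t$ be the last slot that is not full in the final schedule, or let $s=0$ if there is none. Every job with $C_i>s$ has $y'_i+\delta>s$, since otherwise its later operation would have been placed in slot $s$ or before. Consider the $2(t-s)$ operations in the slots $s+1,\dots,t$, together with the later operations of the $Q(t)$ jobs. By the last observation and (\ref{E:delay}), all of them have tentative slots in $(s-\delta,t]$. Thus (\ref{E:two}) gives
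\[
2(t-s)+Q(t)\leq2(t-s+\delta)+4\delta,
\]
that is $Q(t)\leq6\delta$. At most $n$ slots are full, and so
\[
\sum_{i=1}^nC_i=\sum_{i=1}^n(y'_i+\delta)+\sum_{t\geq1}Q(t)\leq\OPT+7\delta n .
\]
Moreover $\OPT\geq n^2/4$, because at most two jobs complete in any slot. This gives the counterpart of Theorem \ref{T:hard}.

\begin{theorem}\label{T:alg}
There is a deterministic polynomial-time algorithm for $O2|p_{ij}=1,l_i,r_i|\sum C_i$ with integer time lags and release dates, and in particular for $O2|p_{ij}=1,l_i|\sum C_i$, with error $O(n\log n)$. Its approximation ratio is $1+O(\frac{\log n}{n})$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{B46} F.~A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proceedings of the National Academy of Sciences USA}, 32:331--332, 1946.

\bibitem{B65} V.~E. Bene\v{s}. \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

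\bibitem{Bo90} G.~Bohus. On the discrepancy of 3 permutations. \emph{Random Structures and Algorithms}, 1:215--220, 1990.

\bibitem{BDW26} K.~Bringmann, A.~D\"urr, and K.~W\c{e}grzycki. Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling. arXiv:2603.12999, 2026.

\bibitem{BKCS04} P.~Brucker, S.~Knust, T.~C.~E. Cheng, and N.~V. Shakhlevich. Complexity results for flow-shop and open-shop scheduling problems with transportation delays. \emph{Annals of Operations Research}, 129:81--106, 2004.

\bibitem{CH26} Z.-L. Chen and N.~G. Hall. Class symmetry in multidimensional matching: Complexity and approximability. arXiv:2612.24779, 2026.

\bibitem{EPR13} F.~Eisenbrand, D.~P\'alv\"olgyi, and T.~Rothvo{\ss}. Bin packing via discrepancy of permutations. \emph{ACM Transactions on Algorithms}, 9(3), 2013.

\bibitem{GLLRK79} R.~L. Graham, E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy Kan. Optimization and approximation in deterministic sequencing and scheduling: A survey. \emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

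\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530, 2001.

\bibitem{KK82} N.~Karmarkar and R.~M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. In \emph{Proceedings of the 23rd FOCS}, pages 312--320, 1982.

\bibitem{K21} W.~Kubiak. On the complexity of open shop scheduling with time lags. arXiv:2107.08102, 2021.

\bibitem{MR} A.~Munier-Kordon and D.~Rebaine. An approximation algorithm for the UET two-machine open shop problem with time delays. HAL open archive, hal-01311531.

\bibitem{P94} E.~Petrank. The hardness of approximation: Gap location. \emph{Computational Complexity}, 4:133--157, 1994.

\bibitem{PS94} A.~Polishchuk and D.~A. Spielman. Nearly-linear size holographic proofs. In \emph{Proceedings of the 26th STOC}, pages 194--203, 1994.

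\bibitem{RS99} D.~Rebaine and V.~A. Strusevich. Two-machine open shop scheduling with special transportation times. \emph{Journal of the Operational Research Society}, 50:756--764, 1999.

\bibitem{S99} V.~A. Strusevich. A heuristic for the two-machine open-shop scheduling problem with transportation times. \emph{Discrete Applied Mathematics}, 93:287--304, 1999.

\bibitem{Y96} W.~Yu. \emph{The Two-machine Flow Shop Problem with Delays and the One-machine Total Tardiness Problem}. PhD thesis, Eindhoven University of Technology, 1996.

\bibitem{YHL04} W.~Yu, H.~Hoogeveen, and J.~K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. \emph{Journal of Scheduling}, 7:333--348, 2004.

\bibitem{Z10} X.~Zhang. \emph{Scheduling with Time Lags}. PhD thesis, Erasmus Universiteit Rotterdam, 2010.

\bibitem{MEC26} The approximation complexity of minimum-entropy and concave-cost couplings. Preprint, arXiv:2612.12535, 2026.

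\end{thebibliography}

\end{document}
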